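# Hashing With Narrow Parity Constraints: A Square-Root Law for Discrete Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum over $2^n$ configurations can be approximated within a constant factor by solving MAP queries under random parity constraints. The usual analysis requires pairwise independence. This forces the constraints to have treewidth $\Omega(n)$, so exact message passing is exponential even for a model with no interactions. We show that treewidth $O(\sqrt n)$ suffices for the same guarantee, for every weight function, and that the constraints can be short at the same time. This is optimal: with any hash family, linear or not, a constant-factor guarantee requires max-product computations of size $2^{\Omega(\sqrt n)}$. For every interaction graph, we determine the least treewidth of the hashed model up to a logarithmic factor. It is $\Theta(n^{2/3})$ for chains and $\Theta(n^{3/4})$ for grids. We also determine the accuracy that parity constraints can reach at smaller widths.

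## 1 INTRODUCTION

The partition function of a graphical model sums the weights of exponentially many configurations, and computing it is #P-hard. The WISH algorithm of Ermon, Gomes, Sabharwal and Selman [6] approximates it within a constant factor using optimization alone. It adds random parity constraints (XORs) to the model and asks for the heaviest configuration that survives.

In a subsequent paper [7], the same authors observed that these queries generalize maximum-likelihood decoding, and asked when they can be solved efficiently. They attacked them with message passing and linear programming, and met a dilemma. Pairwise independent XORs give two-sided guarantees but hard queries. For easier, short XORs, they obtained only a lower bound on the partition function.

Later work recovered two-sided guarantees for shorter XORs [1, 8, 21]. Meel and Akshay [14] reach average length $O((n/m)\log m)$ for the $m$-th constraint. Shortness, however, does little for exact inference. A random sparse system with $n/2$ rows typically defines a code of linear minimum distance, and its treewidth is then linear. The best general bound we know for decoding with checks of polylogarithmic length is $2^{O(n(\log\log n)^2/\sqrt{\log n})}$ [16], which builds on a recently announced subexponential algorithm for satisfiability.

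In this work we study the treewidth of the hashed model, which governs the cost of both exact message passing and exact LP formulations. We find the least treewidth at which WISH keeps its constant-factor guarantee:

| Interaction graph | Pairwise independent hashing | Best possible hashing |
|---|---|---|
| no edges | $\Theta(n)$ | $\Theta(n^{1/2})$ |
| chain | $\Theta(n)$ | $\Theta(n^{2/3})$ |
| square grid | $\Theta(n)$ | $\Theta(n^{3/4})$ |

For a general graph, the answer is given up to a factor $O(\log n)$ by an explicit separator parameter. The upper bounds use parity constraints and hold for all weight functions. The lower bounds hold for arbitrary hash families.

The square root has appeared before for erasures. Studholme and Blake [17] observed that random matrices with windows of length about $\sqrt n$ have nearly the rank of dense ones. Gullans et al. [9] found the same scale for one-dimensional random quantum codes. In our setting, erasures correspond to counting the points of a random subcube. WISH must handle an arbitrary set, whose coordinates can be dependent in any way. Our main step is to show that, once the variables are placed at random, almost all points of any set fluctuate no more than the points of such a subcube.

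## 2 PROBLEM STATEMENT

Let $w:\{0,1\}^n\to\mathbb R_{\ge0}$ be a weight function and $Z=\sum_x w(x)$. If $w$ is a product of factors, its **interaction graph** $G$ joins two variables when they share a factor. Logarithms are to base 2, and parity constraints are taken mod 2.

**Definition 1.** A **scheme** is a sequence of random sets $B_1,\dots,B_n\subseteq\{0,1\}^n$, called **buckets**, with $\Pr[x\in B_m]=2^{-m}$ for every $x$. It is a **parity scheme** if $B_m=\{x:Ax=b\}$, where $A$ is a random $m\times n$ matrix and $b$ is uniform and independent of $A$.

Any uniform hash families, linear or not, give a scheme through $B_m=h^{-1}(0)$. For an odd number $T$, WISH lets $M_m$ be the median of $T$ independent copies of $\max_{x\in B_m}w(x)$, where an empty bucket gives $0$. With $M_0=\max_x w(x)$, it returns

$$\hat Z=M_0+\sum_{m=0}^{n-1}2^mM_{m+1}.$$

The scheme is **$K$-accurate** if, for some $T$ and every $w$, we have $Z/K\le\hat Z\le KZ$ with probability at least $1/2$.

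**Definition 2.** A set $B$ has **width** at most $\tau$ **on $G$** if it is the projection of the solution set of a system of constraints on $x$ and auxiliary binary variables, and the interaction graph of this system, together with $G$, has treewidth at most $\tau$. A scheme has width at most $\tau$ if all its possible buckets do. When $G$ is not mentioned, it has no edges.

Given such a tree decomposition, a MAP query is solved exactly by max-product message passing, or by a linear program, of size $O(2^\tau)$ per bag [19]. Our decompositions will be explicit and have polynomially many bags.

They all come from the syndrome trellis of Wolf [20]. Order the variables, and write each XOR as a chain of constraints on its partial sums. Call an XOR **open** from its first variable to its last. If at most $h$ XORs are open at any variable, the width is at most $h+1$. Indeed, a bag holds the current variable, one partial sum for each open XOR, and one newly updated sum.

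## 3 BACKGROUND

### 3.1 WHAT WISH NEEDS FROM A HASH FAMILY

The following lemma is the analysis of [6], with the required property isolated.

**Lemma 1.** *Let $g\ge0$ be an integer. Suppose that $\Pr[S\cap B_m\neq\emptyset]\ge3/4$ for all $m$ and all $S$ with $|S|\ge2^{m+g}$. If $T\ge8\ln(2n/\delta)$, then $2^{-g-1}Z\le\hat Z\le4Z$ with probability at least $1-\delta$.*

*Proof.* Let $\omega_j$ be the $2^j$-th largest weight, with $\omega_j=\omega_0$ for $j<0$ and $\omega_j=0$ for $j>n$. A query at level $m$ is at least $\omega_{m+g}$ with probability at least $3/4$. By a union bound, it exceeds $\omega_{m-2}$ with probability at most $1/4$. Hoeffding's inequality gives $\omega_{m+g}\le M_m\le\omega_{m-2}$ for all $m\ge 1$, with probability at least $1-\delta$. In that event,

$$\hat Z\le4\Big(\omega_0+\sum_{j\ge0}2^j\omega_{j+1}\Big)\le4Z,$$

$$Z\le\omega_0+\sum_{j\ge0}2^j\omega_j\le2^{g+1}\Big(\omega_0+\sum_{j\ge0}2^j\omega_{j+g+1}\Big)\le2^{g+1}\hat Z.\qquad\square$$

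### 3.2 CUTTING A TREE DECOMPOSITION

A **rectangle with side $L$** is a set $Q_1\times Q_2$ with $Q_1\subseteq\{0,1\}^L$ and $Q_2\subseteq\{0,1\}^{[n]\setminus L}$. It is **balanced** if $n/3\le|L|\le2n/3$. We record a standard separator argument.

**Lemma 2.** *Let $B$ have width at most $\tau$ on $G$, and let $1\le s\le n$. The $n$ variables can be partitioned into some number $\ell$ of parts, all of size less than $2s$ and all but at most one of size at least $s$, so that:*

*(a) $B$ is a union of at most $2^{\ell(\tau+1)}$ Cartesian products over the parts.*

*(b) There are integers $e_P$ with $\sum_Pe_P\le2\ell$ such that, for each part $P$, $B$ is a union of at most $2^{e_P(\tau+1)}$ rectangles with side $P$.*

*(c) Some part $L$ of size at least $s$ has $e_L\le1$, and a set of at most $\tau+1$ variables meets every edge of $G$ leaving $L$.*

*Proof.* By duplicating bags, make the decomposition a rooted binary tree in which each of the $n$ variables is assigned to its own leaf, whose bag contains it. Repeatedly cut off a minimal subtree with at least $s$ assigned variables. It has fewer than $2s$. These pieces and the remainder define the parts.

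At most $\ell$ tree edges are cut. Across each of them, the two sides share at most $\tau+1$ variables. Fixing all shared variables makes the pieces independent, which gives (a). Let $e_P$ count the cut edges bounding the piece of $P$. Fixing only their shared variables gives (b). The first piece is bounded by at most one cut edge. Every edge of $G$ lies in a bag, so an edge leaving the first part has a shared end. This gives (c). $\square$

Good codes are known to need large trellises [12]. The same reasoning applies to pairwise independent hashing.

**Proposition 1.** *A scheme obtained from pairwise independent hash families has width $\Omega(n)$.*

*Proof.* Let $m=\lfloor n/2\rfloor$. Call $x\in B_m$ isolated if no other point of $B_m$ is within Hamming distance $n/10$. A ball of that radius has at most $2^{0.47n}$ points. For large $n$, the expected number of isolated points is therefore at least $2^{n-m}(1-2^{0.47n-m})\ge2^{n/2-1}$.

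Apply Lemma 2(a) with $s=n/20$, so that $\ell\le21$. A product containing an isolated point is a singleton. Hence $21(\tau+1)\ge n/2-1$. $\square$

## 4 CONNECTIONS WITH CONVOLUTIONAL CODES

### 4.1 WIRED HASH FAMILIES

Let $\mathcal P$ be a partition of the variables into **blocks**, and write $\|\mathcal P\|=(\sum_{P\in\mathcal P}|P|^2)^{1/2}$. Let $\Gamma$ be a connected loopless multigraph with $m$ edges, and put $p(v)=\deg(v)/2m$.

**Definition 3.** The family **wired by $\Gamma$** is sampled as follows. Place each block independently at a node drawn from $p$. For each edge, form an XOR that includes each variable placed at either endpoint independently with probability $1/2$. Choose $b$ uniformly.

When $\Gamma$ is a path with parallel edges, this is a random convolutional code behind a random interleaver.

For a set $U$ of nodes, let $I(U)$ be the set of variables placed in $U$, and let $\partial U$ be the number of edges leaving $U$. Exactly $mp(U)+\partial U/2$ edges touch $U$. Let $U(x,y)$ be the set of nodes holding a variable on which $x$ and $y$ differ. Given the placement,

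$$\Pr[Ax=Ay]=2^{-mp(U)-\partial U/2},\qquad U=U(x,y).\tag{1}$$

Cut formulas of this kind are familiar from random linear network coding [10]. Nearby points collide far more often than pairwise independence allows, so we must show that a set cannot contain too many of them.

### 4.2 LOCATING THE INFORMATION IN A SET

Fix a nonempty $S\subseteq\{0,1\}^n$, let $k=\log|S|$, and let $z$ be uniform on $S$. For $y\in S$ define

$$\iota_y(i)=-\log\Pr[z_i=y_i\mid z_1=y_1,\dots,z_{i-1}=y_{i-1}],\qquad \iota_y(I)=\sum_{i\in I}\iota_y(i).$$

These numbers are nonnegative, and $\iota_y([n])=k$ for every $y\in S$. They refer to the original order of the variables, so **they do not depend on the placement**. Nisan and Zuckerman [15] used prefix probabilities in a similar way to sample from weak random sources.

**Lemma 3.** *Let $I\subseteq[n]$.*

*(a) For every $x$, the sum of $2^{-\iota_y(I)}$ over all $y\in S$ that agree with $x$ outside $I$ is at most $1$.*

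*(b) For $y$ uniform on $S$ and $t\ge0$, we have $\Pr[\iota_y(I)>|I|+t]\le2^{-t}$ and $\mathbb E\,\iota_y(I)^2\le10|I|^2$.*

*Proof.* (a) Generate a string from left to right. Outside $I$, copy $x$. Inside $I$, draw the next bit from its conditional law under $z$ given the current prefix. Abort if the prefix has no extension in $S$. Each $y$ in the sum is generated with probability exactly $2^{-\iota_y(I)}$.

(b) Given the earlier bits, $2^{\iota_y(i)}$ has expectation at most $2$. Hence $\mathbb E\,2^{\iota_y(I)}\le2^{|I|}$, and Markov's inequality gives the tail bound. For nonempty $I$, it follows that $(\mathbb E\,\iota_y(I)^2)^{1/2}\le|I|+\sqrt2/\ln2\le\sqrt{10}\,|I|$. $\square$

Define the **surplus** of $y$ on a set of nodes by

$$d_y(U)=\iota_y(I(U))-kp(U).$$

It is additive in $U$ and vanishes on the set of all nodes. For fixed $y$ and $U$, it is a centered sum of independent random variables, whatever the structure of $S$.

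**Lemma 4.** *Divide the nodes into layers $1,\dots,J$, and let $D_j$ be the surplus of $y$ on the first $j$ layers. Over the placement and a uniform $y\in S$,*

$$\mathbb E\max_jD_j^2\le160\|\mathcal P\|^2.$$

*If $U$ is a union of layers, and exactly $a$ pairs of consecutive layers are separated by $U$, then $|d_y(U)|\le a\max_j|D_j|$.*

*Proof.* Fix $y$. By the usual symmetrization with an independent placement, $\mathbb E\max_jD_j^2\le4\,\mathbb E\max_j\tilde D_j^2$. Here $\tilde D_j$ sums $\pm\iota_y(P)$, with independent fair signs, over the blocks placed in the first $j$ layers. Given the placement, $\tilde D_j$ is a martingale. Doob's inequality gives $\mathbb E\max_j\tilde D_j^2\le4\sum_P\iota_y(P)^2$. Now average over $y$ and use Lemma 3(b). The second claim follows by telescoping, since $D_0=D_J=0$. $\square$

### 4.3 A SUBSTITUTE FOR PAIRWISE INDEPENDENCE

Let $X=|\{x\in S:Ax=b\}|$, $\mu=\mathbb EX=2^{k-m}$ and $\mu_+=\max\{1,\mu\}$. Given the placement, call $y\in S$ **regular** if

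$$d_y(U)\le\partial U/4+(1-p(U))\log\mu_+\quad\text{for every set of nodes }U.\tag{2}$$

Let $\beta$ be the probability, over the placement and a uniform $y\in S$, that $y$ is not regular. Let $\eta=\sum_U2^{-\partial U/4}$, where $U$ ranges over nonempty proper sets of nodes.

**Proposition 2.** $\ \mathbb E|X-\mu|\le\sqrt\mu+2(\sqrt\eta+\beta)\mu$.

*Proof.* If $\mu\le1/4$, then $\mathbb E|X-\mu|\le2\mu\le\sqrt\mu$. We may therefore assume $\mu_+\le4\mu$.

Condition on the placement. Let $S'$ be the set of regular points, and let $X'$ count those that survive. Since $b$ is uniform,

$$\operatorname{Var}X'=2^{-m}\sum_{x,y\in S'}\big(\Pr[Ax=Ay]-2^{-m}\big).$$

Fix $x$, and group the points $y$ by $U=U(x,y)$. The empty set contributes at most $1$ to the inner sum. The set of all nodes contributes $0$, by (1). For any other $U$, Lemma 3(a) and (2) bound the number of points $y$ by

$$2^{kp(U)+\partial U/4}\,\mu_+^{1-p(U)}.$$

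By (1), together they contribute at most

$$\mu^{p(U)}\mu_+^{1-p(U)}2^{-\partial U/4}\le\mu_+2^{-\partial U/4}.$$

Thus $\operatorname{Var}X'\le\mu(1+4\eta\mu)$, and the mean absolute deviation of $X'$ is at most $\sqrt\mu+2\sqrt\eta\,\mu$. The mean absolute deviation of $X-X'$ is at most $2\cdot2^{-m}|S\setminus S'|$. Its average over placements is $2\beta\mu$. $\square$

Pairwise independence would give $\mathbb E|X-\mu|\le\sqrt\mu$. To pass from either bound to Lemma 1, we use

$$\Pr[X=0]\le\frac{\mathbb E(\mu-X)_+}{\mu}=\frac{\mathbb E|X-\mu|}{2\mu}.\tag{3}$$

In all our constructions, $\Gamma$ arises from a connected graph by replacing each of its edges, called **links**, with at least $r$ parallel edges. There are at most $n$ links, and the links leaving $U$ determine $U$ up to complement. Hence, for $r\ge4\log n$,

$$\eta\le2\big((1+2^{-r/4})^n-1\big)\le4n2^{-r/4}.\tag{4}$$

## 5 UPPER BOUNDS: NARROW XORS

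### 5.1 WIRING ALONG A PATH

**Definition 4.** For a graph $G$ on the variables, let

$$\rho(G)=\min_{Y\subseteq[n]}\Big(|Y|+\Big(\sum_j|G_j|^2\Big)^{1/2}\Big),$$

where $G_1,G_2,\dots$ are the vertex sets of the components of $G-Y$.

This is an $\ell_2$ analogue of vertex integrity [5]. It equals $\sqrt n$ when $G$ has no edges. Deleting $O(n/s)$ vertices from a tree, or $O(n/\sqrt s)$ from a planar graph [13], leaves components of size at most $s$. So $\rho=O(n^{2/3})$ for trees and $\rho=O(n^{3/4})$ for planar graphs.

**Theorem 1.** *For every graph $G$ there is a parity scheme of width $O(\rho(G))$ on $G$ with the following property. For every weight function, WISH makes $O(n\log(n/\delta))$ queries and returns a 16-approximation of $Z$ with probability at least $1-\delta$.*

*Proof.* Take $Y$ as in Definition 4. Let $\mathcal P$ consist of the components of $G-Y$ and the singletons of $Y$. Then $\sqrt n\le\|\mathcal P\|\le\rho(G)$. Put $r=\lceil400\|\mathcal P\|\rceil$.

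For $m<r$, use a uniform matrix, which gives a pairwise independent family. For $m\ge r$, let $\Gamma$ be a path with $\lfloor m/r\rfloor$ links, each carrying between $r$ and $2r$ edges. We call this the **path scheme** with parameter $r$.

Order the variables along the path, keeping each block contiguous. At most $4r$ XORs are open at any variable. Adding $Y$ and the current block to each bag of the trellis covers all edges of $G$. The width on $G$ is thus at most $4r+1+|Y|+\|\mathcal P\|=O(\rho(G))$.

Now let each node be its own layer. By Lemma 4, $y$ is regular whenever $\max_j|D_j|\le r/4$. Therefore

$$\beta\le2560\|\mathcal P\|^2/r^2\le0.016.$$

By (4), $\sqrt\eta<0.01$. For $\mu\ge8$, Proposition 2 and (3) give $\Pr[X=0]\le1/(2\sqrt8)+0.026<1/4$. Apply Lemma 1 with $g=3$. $\square$

The scheme never looks at the factors of the model. For independent variables, every query can now be solved exactly in time $2^{O(\sqrt n)}$, or by an exact LP of that size.

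### 5.2 SHORT AND NARROW XORS TOGETHER

The path scheme has long XORs. Replacing each of its nodes by an expander makes them short, at no cost in the order of the width.

**Theorem 2.** *Let $n\ge2$, $1\le m\le n$ and $1/n\le\varepsilon\le1$. One can sample in polynomial time a system of $m$ XORs, with $b$ uniform and independent of $A$, such that:*

*(a) its width is $O(\sqrt{n/\varepsilon})$;*

*(b) each XOR has expected length $O((n/m)\log^2n)$;*

*(c) for every set $S$, $\ \mathbb E|X-\mu|\le\sqrt\mu+\varepsilon\mu$.*

With $\varepsilon=1/10$, inequality (3) and Lemma 1 again give a 16-approximation.

*Proof.* There is a constant $\Delta$ such that, for every $q$, one can construct in polynomial time a graph on $q$ nodes with degrees at most $\Delta-2$ in which at least $\min\{|W|,q-|W|\}$ edges leave each set $W$. This follows from [2], with complete graphs for small $q$.

*Construction.* For large constants $c_1,c_2$, put

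$$r=\lceil c_1\log^2n\rceil,\qquad q_0=\big\lceil c_2\sqrt{n/\varepsilon}\,/r\big\rceil,\qquad N=\lfloor m/(\Delta r)\rfloor.$$

If $N<4$, then $m=O(\log^2n)$, and a uniform matrix satisfies (a)–(c).

Otherwise let $q=\min\{q_0,N\}$ and $J=\lfloor N/q\rfloor$. Take $J$ copies of the expander on $q$ nodes as layers, and join corresponding nodes of consecutive layers. This connected graph has between $N/4$ and $\Delta N/2$ links. Spread the $m$ edges evenly over them, so that each link carries between $r$ and $6\Delta r$ edges. Use singleton blocks.

Every node has $p(v)\le3\Delta^2r/m$, which gives (b). If the variables are ordered by layer, every open XOR touches the current layer. There are $O(rq)$ such XORs, which gives (a).

*Reduction to small sets.* Let $\mu_0=\lceil4/\varepsilon^2\rceil$. It suffices to prove (c) for $\mu\le\mu_0$, with $\varepsilon/2$ in place of $\varepsilon$. For a larger $S$, averaging over its subsets of size $\mu_02^m$ then gives

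$$\mathbb E|X/\mu-1|\le\mu_0^{-1/2}+\varepsilon/2\le\varepsilon.$$

So assume $\mu\le\mu_0$. Since $m\ge r\ge\log\mu_0$, we have $k\le2m$. By (4), $\sqrt\eta\le\varepsilon/16$. In view of Proposition 2, it remains to show $\beta\le3\varepsilon/16$.

*A condition for regularity.* Suppose that

$$\max_v|d_y(\{v\})|\le r/8\qquad\text{and}\qquad\max_j|D_j|\le rq/16.\tag{5}$$

Let $U$ cut $a$ links inside layers and $a'$ links between layers. Let $U^*$ be the union of the layers in which $U$ contains more than half of the nodes. Expansion gives $|U\triangle U^*|\le a$. Each node has at most two links to other layers, so $U^*$ cuts at most $a'+2a$ links. It therefore separates at most $(a'+2a)/q$ pairs of consecutive layers. By Lemma 4,

$$d_y(U)\le\frac{a'+2a}{q}\cdot\frac{rq}{16}+\frac{ar}{8}\le\frac{(a+a')r}{4}\le\frac{\partial U}{4}.$$

Thus (5) implies that $y$ is regular.

*The probability of (5).* Let $\Lambda=1+\log(16n/\varepsilon)=O(\log n)$. By Lemma 3(b), all $\iota_y(i)$ are at most $\Lambda$, except with probability $\varepsilon/16$.

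For such a $y$, the quantity $\iota_y(I(\{v\}))$ is a sum of independent terms in $[0,\Lambda]$. Its variance is at most $p(v)\Lambda k=O(r\Lambda)$. By Bernstein's inequality, the first part of (5) fails with probability at most $2n\exp(-\Omega(r/\Lambda))$. This is at most $\varepsilon/16$ for large $c_1$.

The second part of (5) is trivial if $J=1$. If $J\ge2$, then $q=q_0$. By Lemma 4, it fails with probability at most $160\cdot256\,n/(rq_0)^2$, which is at most $\varepsilon/16$ for large $c_2$. $\square$

Part (c) is also a leftover hash lemma. For $x$ uniform on $S$, the statistical distance between $(A,Ax)$ and $(A,b)$ equals $\mathbb E|X-\mu|/2\mu$, and so is at most $(2^{(m-k)/2}+\varepsilon)/2$. For constant error, all but $O(1)$ bits of entropy can thus be extracted in one pass with $O(\sqrt n)$ working memory, given read access to $A$ and to the input in the order that the placement selects. Extractors that read their input in a fixed order need memory linear in their output length [4].

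## 6 LOWER BOUNDS: ARBITRARY HASH FAMILIES

A **max-product circuit** for $B$ has binary max and product gates and inputs $\psi_i(0),\psi_i(1)$ for $i\in[n]$. It outputs $\max_{x\in B}\prod_i\psi_i(x_i)$ for all positive inputs. This model includes the Viterbi and junction tree algorithms, as well as dynamic programs whose branches use different variable orders.

**Theorem 3.** *Fix $K$. For all sufficiently large $n$, every $K$-accurate scheme satisfies the following.*

*(a) Its width is $\Omega_K(\sqrt n)$, and some bucket requires max-product circuits of size $2^{\Omega_K(\sqrt n)}$.*

*(b) Its width on any graph $G$ is $\Omega_K(\rho(G)/\log n)$.*

*(c) Its width is $\Omega_K(n^{2/3})$ on the chain and $\Omega_K(n^{3/4})$ on the square grid.*

We test the scheme only on indicator functions of subcubes, which are models without interactions. For the indicator of a set $S$, we have $\hat Z\le2^m$, where $m$ is the last level with $M_m>0$. Markov's inequality gives $\Pr[M_m>0]\le2\Pr[S\cap B_m\ne\emptyset]$. So, for $t>0$,

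$$\Pr[\hat Z\ge2^t]\le2\sum_{m\ge t}\Pr[S\cap B_m\neq\emptyset].\tag{6}$$

We may assume that $K=2^g$ for an integer $g\ge0$. Put $D=\lfloor n/2\rfloor>g$. The idea is that a rectangle is likely to meet a subcube only if it anticipates how the free variables divide between its two sides.

**Lemma 5.** *Suppose that every bucket of a $K$-accurate scheme is a union of at most $2^\kappa$ rectangles, with sides in a family $\mathcal L$. Let $F$ be any random $D$-element subset of $[n]$, and put $u=\kappa+g+7$. Then, for some $L\in\mathcal L$ and some real $a$,*

$$\Pr\big[\,\big||F\cap L|-a\big|\le u\,\big]\ge\frac1{32K}.$$

*Proof.* Let $\theta$ be the largest such probability. Let $S$ be the subcube whose variables in $F$ are free and whose other variables are fixed uniformly at random.

Fix a bucket $B$, and put $\nu=|B|2^{D-n}$. Consider one of its nonempty rectangles, with side $L$ and factors of densities $2^{-a}$ and $2^{-a'}$. Then $2^{D-a-a'}\le\nu$. Given $F$, and writing $f=|F\cap L|$, the subcube meets this rectangle with probability at most

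$$\min\{2^{f-a},\,2^{D-f-a'}\}.$$

If $|f-a|>u$, this is at most $2^{-u}(1+\nu)$.

Assign each point of $B$ to one rectangle containing it. That rectangle has $|f-a|\le u$ with probability at most $\theta$. Given $F$, the point lies in $S$ with probability $2^{D-n}$. A union bound over points in this case, and over rectangles in the other, gives

$$\Pr[S\cap B\neq\emptyset]\le\theta\nu+2^{\kappa-u}(1+\nu).$$

For $B=B_m$ we have $\mathbb E\nu=2^{D-m}$. Use the last display for $D-g\le m\le D+3$, and the first moment bound $2^{D-m}$ for larger $m$. By accuracy and (6),

$$\frac14\le2K\theta+\frac{g+4+2K}{128K}+\frac18\le2K\theta+\frac3{16}.\qquad\square$$

*Proof of Theorem 3(a).* Take $F$ uniform. If $n/3\le|L|\le2n/3$, every value of the hypergeometric variable $|F\cap L|$ has probability $O(1/\sqrt n)$. By Lemma 5, some bucket needs $2^{\Omega_K(\sqrt n)}$ balanced rectangles, even if their sides differ. Lemma 2(c) with $s=n/3$ gives the bound on width.

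For circuits we use the argument of Jerrum and Snir [11]. Expand the circuit as a maximum of monomials. Their exponent vectors have the same convex hull as the 0/1 exponent vectors of the points of $B$. Being integral, they are exactly those vectors. Hence all monomials at a gate that feeds the output involve the same variables, each once.

Trace an output monomial down the circuit, choosing the factor with more variables at each product. We reach a gate with between $n/3$ and $2n/3$ variables. The output monomials that can be derived through this gate form a balanced rectangle in $B$. So $B$ is a union of at most one balanced rectangle per gate. $\square$

To take the graph into account, we adapt the random subcube to a partition of the variables.

**Lemma 6.** *Let a $K$-accurate scheme have width at most $\tau$ on $G$, with $n$ large. For every partition $\mathcal P$ there is a set $L$, with $\lambda=|L|/n\in[1/3,2/3]$, such that some $\tau+1$ variables meet all edges of $G$ leaving $L$, and*

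$$\sigma:=\Big(\sum_{P\in\mathcal P}\big(|P\cap L|-\lambda|P|\big)^2\Big)^{1/2}=O_K(\tau).$$

*Proof.* Draw independent $\xi_P$ uniformly from $[-1,1]$, and let $\bar\xi=\sum_P|P|\xi_P/n$. Include each variable of $P$ in a set $F'$ independently, with probability

$$D/n+(\xi_P-\bar\xi)/8.$$

These probabilities lie in $[0,1]$ and sum to $D$. Obtain $F$ by adding or removing $\big||F'|-D\big|$ variables. For every $L$,

$$|F\cap L|=\lambda D+\frac18\sum_P\xi_P\big(|P\cap L|-\lambda|P|\big)+R,\qquad\mathbb E|R|\le\sqrt n.$$

Apply Lemma 5 with $\kappa=\tau+1$ and the sides supplied by Lemma 2(c) for $s=n/3$. We have $\Pr[|R|>64K\sqrt n]\le1/(64K)$. For the resulting $L$, the sum over $P$ therefore lies in an interval of length $O_K(\tau+\sqrt n)$ with probability at least $1/(64K)$.

If $\sigma>0$, this sum has density at most $1/(\sqrt2\,\sigma)$, by Ball's theorem that hyperplane sections of the unit cube have volume at most $\sqrt2$ [3]. Hence $\sigma=O_K(\tau+\sqrt n)$, which is $O_K(\tau)$ by Theorem 3(a). $\square$

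*Proof of Theorem 3(b).* Start from the partition with one block. Repeatedly split every block by the set $L$ of Lemma 6. By the triangle inequality, the new partition $\mathcal P'$ satisfies

$$\|\mathcal P'\|\le\sqrt{\lambda^2+(1-\lambda)^2}\,\|\mathcal P\|+\sqrt2\,\sigma\le\tfrac34\|\mathcal P\|+O_K(\tau).$$

After $O(\log n)$ rounds, $\|\mathcal P\|=O_K(\tau)$. Let $Y$ collect the at most $\tau+1$ separating variables of each round. Every component of $G-Y$ lies within a single block. Thus $\rho(G)=O_K(\tau\log n)$. $\square$

*Proof of Theorem 3(c).* Divide the chain into intervals of length $\lfloor n^{1/3}\rfloor$, leaving any remaining variables as singletons. If $\tau$ is below a small constant times $n^{2/3}$, at least half of the intervals avoid the separating variables of Lemma 6. Each of these lies entirely inside or outside $L$. So $\sigma=\Omega(n^{2/3})$, and Lemma 6 gives the claim.

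Similarly, divide the grid into squares of side $s=\lfloor n^{1/4}\rfloor$. If $\tau$ is below a small constant times $n^{3/4}$, at least half of the squares contain fewer than $s/10$ separating variables. In such a square, the rows and columns avoiding those variables form a connected set that covers at least nine tenths of it. This set lies on one side of $L$, so the square contributes $\Omega(s^4)$ to $\sigma^2$. Hence $\sigma=\Omega(n^{3/4})$, and Lemma 6 applies again. $\square$

## 7 ACCURACY BELOW THE SQUARE ROOT

A junction tree of polynomial size has width $O(\log n)$. We now determine what parity constraints can achieve at such widths.

**Theorem 4.** *There is a constant $c$ such that, for large $n$ and $c\log n\le\tau\le n^{0.49}$, the best accuracy $K$ of a parity scheme of width at most $\tau$ satisfies*

$$\log K=\Theta\Big(\frac{n\log n}{\tau}\Big).$$

In particular, for each small fixed $\alpha>0$, an additive error $\alpha n$ in $\log Z$ requires junction tree tables of size $n^{\Theta(1/\alpha)}$. No parity scheme with tables of polynomial size has error $o(n)$.

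*Proof of the upper bound.* Use the path scheme with singleton blocks and $r=\lfloor(\tau-1)/4\rfloor$. Let $|S|=2^{m+g}$, where $g=\lceil c'n\log n/r\rceil$ and $c'$ is a large constant. Levels $m<r$ are pairwise independent, so assume $m\ge r$.

The complement of a nonempty proper set $U$ of nodes is a union of maximal intervals. Each has a cut link of its own. Hence (2) holds provided that every interval $W$ satisfies

$$-d_y(W)\le r/4+gp(W).$$

By Lemma 3(b), $\sum_i\iota_y(i)^2\le1000n$ except with probability $0.01$. Fix such a $y$. For independent nonnegative variables $\zeta_i$, the inequality $e^{-t}\le1-t+t^2/2$ gives the standard bound

$$\Pr\Big[\sum_i(\mathbb E\zeta_i-\zeta_i)\ge t\Big]\le\exp\Big(-\frac{t^2}{2\sum_i\mathbb E\zeta_i^2}\Big).$$

Apply it with $\zeta_i=\iota_y(i)\mathbf 1[i\in I(W)]$. Since $(r/4+gp(W))^2\ge rgp(W)$, each interval fails with probability at most $\exp(-rg/(2000n))$.

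There are at most $(n+1)^2$ intervals, so $\beta\le0.02$ for large $c'$. By (4), $\sqrt\eta\le0.01$ for large $c$. Proposition 2 and (3) give $\Pr[X=0]\le1/4$, and the same then holds for all larger sets. Apply Lemma 1. $\square$

*Proof of the lower bound.* For a large constant $\gamma$, put

$$s=\frac{\gamma\tau^2}{\log n},\qquad g=\frac{n\tau}{s}=\frac{n\log n}{\gamma\tau}.$$

Suppose that the scheme is $2^g$-accurate. Let $S$ be a subcube in which each variable is free independently with probability $1/2$, and the others are fixed uniformly. Its dimension is at least $n/2-g$ with probability $1-o(1)$. By (6), we reach a contradiction if we show that

$$\Pr[S\cap B_m\neq\emptyset]=O(n^{-2})\qquad\text{for every }m\ge n/2-2g.$$

By Markov's inequality, $|B_m|\le2^{n/2+3g}$ except with probability $2^{-g}$. Fix a nonempty bucket $B$ of at most this size. It is a coset of a linear space $\mathcal C$. Apply Lemma 2 with our value of $s$, so that $\ell>n/(2s)$ and $g<2\ell\tau$.

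Let $\mathcal C_P$ consist of the words of $\mathcal C$ supported in $P$, and let $h_P$ be the dimension of the projection of $B$ to $P$. A rectangle in $B$ with side $P$ has at most $|\mathcal C_P|\,|\mathcal C_{[n]\setminus P}|$ points. By Lemma 2(b),

$$h_P=\dim\mathcal C-\dim\mathcal C_{[n]\setminus P}\le\dim\mathcal C_P+e_P(\tau+1).$$

Put $\delta_P=h_P-|P|/2$. Since $\sum_P\dim\mathcal C_P\le\dim\mathcal C$,

$$\sum_P\delta_P\le3g+2\ell(\tau+1)\le10\ell\tau.\tag{7}$$

Let $f_P$ be the number of free variables in $P$. Given the free variables, the projections of $S$ and $B$ to $P$ meet with probability at most $2^{\delta_P+f_P-|P|/2}$. Call $P$ **starved** if this exponent is at most $-2\log n$. It remains to show that some part is starved with probability $1-O(n^{-2})$.

Suppose first that some part has $\delta_P\le-5\sqrt\gamma\,\tau$. By Hoeffding's inequality, $f_P-|P|/2\le3\sqrt\gamma\,\tau$ with probability at least $1-n^{-2}$. In that event, $P$ is starved.

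Otherwise, (7) implies that at least a fraction $10/(20+5\sqrt\gamma)$ of the parts have $\delta_P\le20\tau$. All but at most one of these have size at least $s$. Each is starved if $f_P\le|P|/2-22\tau$.

We use the standard binomial estimate

$$\Pr[\mathrm{Bin}(a,1/2)\le a/2-t]\ge e^{-O(1+t^2/a)}\qquad(0\le t\le a/8).$$

It applies because $s\ge\gamma\tau$. For large $\gamma$, it shows that each of these parts is starved with probability at least $n^{-0.01}$. The events are independent, and $\ell\ge n^{0.02}$ for large $n$. So the probability that no part is starved is at most $\exp(-\Omega(n^{0.01}))$. $\square$

## 8 CONCLUSIONS

We showed that constant-factor discrete integration needs hash constraints of width $\Theta(\sqrt n)$, where pairwise independence needs $\Theta(n)$. The constraints attaining this width can also be short. On a general interaction graph, the optimal width lies between $\Omega(\rho(G)/\log n)$ and $O(\rho(G))$. Below the square root, parity constraints of width $\tau$ incur error $\Theta(n\log n/\tau)$ in the log-partition function, throughout the range of Theorem 4.

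These results measure the cost that hashing adds to inference. They do not speed up the counting of models that already have small treewidth, and our constants are too large for direct use. The lower bounds concern junction trees and max-product circuits, with hash families chosen independently of the factors. They rule out polynomial-time queries with constant-factor accuracy for those methods. For general algorithms, the question raised in [7] is not settled here. We also do not know whether the logarithm in Theorem 3(b) can be removed, or whether the $2^{\Omega(\sqrt n)}$ bound extends to all extended LP formulations in the sense of [18].
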